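# Locating a semi-obnoxious facility among repelling polygons: a short proof and a correction of the optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plastria, Gordillo and Carrizosa locate a facility in the plane, close to given points and far from given convex polygons, by maximizing a quadratic margin. Their main theorem lists the configurations of active elements that can occur at an optimal solution. We give a short proof, without any general position assumption, for all instances with non-negative optimal value. For negative optimal values the published statement is false, and the same proof supplies the one missing configuration. For data in general position this yields a corrected finite dominating set, with the original polynomial bound on its size.

*Keywords:* Continuous location; Semi-obnoxious facility; Margin maximization; Optimality conditions; Finite dominating set

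## 1. Introduction

A semi-obnoxious facility is wanted nearby by its customers, but must be kept away from the areas it disturbs. In the model of Plastria, Gordillo and Carrizosa [4] the customers are points and the protected areas are convex polygons. One maximizes the squared distance to the nearest polygon minus the squared distance to the farthest customer. The main result, [4, Theorem 7], describes which points and polygons can realize these two distances at an optimal solution. It is the basis of a polynomial algorithm.

The only proof we know of is that of [4]. It uses three preliminary theorems and constructs improving moves case by case, according to the order of the two distances and to whether nearest points are vertices or lie on edges. We use instead the fact that a difference of squared distances to two points is affine.

This fact is classical, and so are the tools we combine with it. It makes circular separability of finite sets a linear program [3]. It also makes the smallest-area annulus containing a compact set, studied by Rivlin [5], a problem of linear Chebyshev approximation. Our Theorem 1 is a two-set analogue of the convex hull characterization of best approximations (see [6]), and a similar criterion holds for Support Vector Machines [1]. The limit argument in its proof is the usual one for max-min problems [2]. None of these results is assumed below.

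The differences with [4] are the following.

- A single separation argument treats vertices and edges alike, whichever distance is larger. No normal cones, bisectors of polygons or breakpoints are needed.
- The underlying condition is sufficient as well as necessary.
- General position is not needed for the main theorem, and one of the three alternatives of [4, Theorem 7] turns out to be superfluous.
- Another alternative, possible only when the optimal value is negative, is missing from [4]. Without it the theorem is false, even in general position.

Section 2 recalls the model, and Section 3 contains the whole proof of the main theorem. The finite dominating set is derived in Section 4, and the counterexample to the published statement is given in Section 5.

## 2. The model

### 2.1. The data

Let $G_+$ be a set of $n\ge1$ points of $\mathbb R^2$. Let $G_-=\{S_1,\dots,S_m\}$ be a family of $m\geq 1$ compact convex polygons, with union $K$. As in [4], we assume that $G_+\cap K=\emptyset$. The further assumptions made there, that $n,m\ge3$ and that the polygons have disjoint interiors, will not be needed.

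We write $\|\cdot\|$ for the Euclidean norm, $CH$ for the convex hull, and $]u,v[$ for the open segment between two distinct points.

### 2.2. The optimization problem

The problem is to maximize $r_-^2-r_+^2$ over all $x_0\in\mathbb R^2$ and $r_+,r_-\ge0$ such that $\|x_0-a\|\le r_+$ for all $a\in G_+$ and $\|x_0-y\|\ge r_-$ for all $y\in K$. For a fixed center $x$, the only best choice of radii is

$$r_+(x)=\max_{a\in G_+}\|x-a\|,\qquad r_-(x)=\min_{y\in K}\|x-y\|.$$

Both functions are continuous. We may therefore identify a solution with its center and solve

$$\max_{x\in\mathbb R^2} f(x),\qquad f(x)=r_-^2(x)-r_+^2(x).\tag{1}$$

As in [4], the optimal value is allowed to be negative.

Expanding the squares shows that, for all $x,h,a,y\in\mathbb R^2$,

$$\|x+h-y\|^2-\|x+h-a\|^2=\|x-y\|^2-\|x-a\|^2+2h^t(a-y).\tag{2}$$

## 3. Conditions for optimality

Fix $x_0$ and write $r_\pm=r_\pm(x_0)$. Let $A_+$ be the set of points of $G_+$ at distance $r_+$ from $x_0$, and $A_-$ the set of polygons at distance $r_-$ from $x_0$. Their members are the *active elements*. We also use the set of *contact points*

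$$Y=\{y\in K:\|x_0-y\|=r_-\}.$$

A compact convex set has a unique point nearest to $x_0$, so each active polygon contains exactly one contact point. Hence $\operatorname{card}(Y)\le\operatorname{card}(A_-)$. The sets $A_+$ and $Y$ are finite, non-empty and disjoint.

**Theorem 1.** *The point $x_0$ is optimal if and only if $CH(A_+)\cap CH(Y)\ne\emptyset$.*

**Proof.** Let $x_0$ be optimal and suppose that the hulls are disjoint. They can then be strictly separated, so some vector $p$ satisfies $p^t(a-y)>0$ for all $a\in A_+$ and $y\in Y$. For $\epsilon>0$, let $a_\epsilon\in G_+$ be farthest from $x_0+\epsilon p$, and let $y_\epsilon\in K$ be nearest to it. By (2),

$$\begin{aligned}f(x_0+\epsilon p)&=\|x_0-y_\epsilon\|^2-\|x_0-a_\epsilon\|^2+2\epsilon\,p^t(a_\epsilon-y_\epsilon)\\&\ge f(x_0)+2\epsilon\,p^t(a_\epsilon-y_\epsilon).\end{aligned}\tag{3}$$

Optimality gives $p^t(a_\epsilon-y_\epsilon)\le0$. By compactness, $(a_\epsilon,y_\epsilon)$ converges to some $(a,y)\in G_+\times K$ along a sequence $\epsilon\to0$. By continuity of the radii, $a\in A_+$ and $y\in Y$. But $p^t(a-y)\le0$, contrary to the choice of $p$.

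Conversely, let $z$ belong to both hulls and let $h\in\mathbb R^2$. For all $a\in A_+$ and $y\in Y$, (2) gives

$$f(x_0+h)\le\|x_0+h-y\|^2-\|x_0+h-a\|^2=f(x_0)+2h^t(a-y).\tag{4}$$

We can choose $a$ and $y$ with $h^ta\le h^tz\le h^ty$, and so $f(x_0+h)\le f(x_0)$. □

The main theorem needs only the first half of this proof.

**Theorem 2.** *At every optimal solution one of the following holds.*

1. *There are at least four active elements.*
2. *The active elements are one point $a$ and two polygons, whose contact points satisfy $a\in\,]y_1,y_2[$. In this case $r_+<r_-$.*
3. *The active elements are two points $a_1,a_2$ and one polygon, whose contact point satisfies $y\in\,]a_1,a_2[$. In this case $r_+>r_-$.*

*In particular, if the optimal value is non-negative, then 1 or 2 holds.*

**Proof.** If 1 fails, then $\operatorname{card}(A_+)+\operatorname{card}(Y)\le3$, so one of these two sets is a single point. By Theorem 1 this point lies in the convex hull of the other set, to which it does not belong. The other set therefore consists of exactly two points, with the single point strictly between them. As there are at most three active elements, $\operatorname{card}(A_-)=\operatorname{card}(Y)$. Finally, an inner point of a chord of a circle is closer to the center than the endpoints are, which gives the inequalities between the radii. □

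**Remark 3.** In [4] the data are in *general position* when the following conditions hold.

- (P1) No point of $G_+$ is collinear with two distinct vertices of two different polygons.
- (P2) No line through a point of $G_+$ and a vertex is orthogonal to an edge.
- (P3) No vertex is collinear with two points of $G_+$.
- (P4) No line through two points of $G_+$ is orthogonal to an edge.

For such data, [4, Theorem 7] asserts that every optimal solution has

- (i) at least four active elements, or
- (ii) two active polygons and an active point collinear with their contact points, or
- (iii) two active polygons and an active point, with $x_0$ a breakpoint of the bisector of the two polygons, that is, a junction of two of its linear or parabolic pieces.

Our situations 1 and 2 imply (i) and (ii) respectively, while situation 3 is incompatible with all of (i)–(iii). The published conclusion is thus true exactly when situation 3 does not occur, and then neither (iii) nor general position is needed. Section 5 shows that situation 3 does occur in general position.

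**Remark 4.** The other structural results of [4] also follow.

- Since $Y$ is contained in the union of the active polygons, Theorem 1 shows that $CH(A_+)$ meets the convex hull of that union. This is [4, Theorem 4].
- If an optimal solution has only one active polygon, its contact point lies in $CH(A_+)\setminus A_+$, so $r_-<r_+$. Symmetrically, a single active point forces $r_+<r_-$. This is [4, Theorem 2].
- If $CH(G_+)\cap CH(K)=\emptyset$, choose $p$ with $p^t(a-y)\ge1$ on $G_+\times K$. Inequality (3), which holds for every $x_0$, $p$ and $\epsilon$, shows that $f$ is unbounded above, as in [4, Theorem 9].

## 4. An algorithm to build a finite dominating set

In this section we assume (P1) and (P3). A *site* is a vertex of a polygon or the line through one of its edges. If each polygon has at most $k$ vertices, the number of sites is $N\le2km$. For a site or a point of $G_+$, denoted $s$, let $q_s(x)$ be the squared distance from $x$ to $s$. This is a quadratic polynomial.

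Let $x_0$ be optimal. Suppose that $r_->0$, as is automatic when $\operatorname{card}(Y)\ge2$. For each $y\in Y$ choose a polygon containing it, necessarily on its boundary. Let $s(y)$ be $y$ itself if $y$ is a vertex of that polygon, and otherwise the line through the edge containing $y$. In both cases $y$ is the projection of $x_0$ on $s(y)$, so

$$q_{s(y)}(x_0)=r_-^2,\qquad \nabla q_{s(y)}(x_0)=2(x_0-y).$$

Whatever the value of $r_-$, at least one of the following cases occurs:

1. $Y$ contains three points $y_1,y_2,y_3$;
2. $A_+$ contains three points $a_1,a_2,a_3$;
3. $A_+=\{a_1,a_2\}$ and $Y=\{y_1,y_2\}$ span non-parallel segments;
4. $a\in\,]y_1,y_2[$ for some $a\in A_+$ and $y_1,y_2\in Y$;
5. $y\in\,]a_1,a_2[$ for some $y\in Y$ and $a_1,a_2\in A_+$.

Indeed, outside cases 1–3 the two hulls, which meet by Theorem 1, are a point and a segment or two collinear segments. A point of one of the disjoint sets $A_+$, $Y$ then lies strictly between the two points of the other.

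### 4.1. Cases 1–3: two independent equations

Write $s_i=s(y_i)$. The point $x_0$ solves the following system.

| Case | Equations | Gradients at $x_0$ |
|---|---|---|
| 1 | $q_{s_1}-q_{s_2}=0,\ \ q_{s_1}-q_{s_3}=0$ | $2(y_2-y_1),\ \ 2(y_3-y_1)$ |
| 2 | $q_{a_1}-q_{a_2}=0,\ \ q_{a_1}-q_{a_3}=0$ | $2(a_2-a_1),\ \ 2(a_3-a_1)$ |
| 3 | $q_{a_1}-q_{a_2}=0,\ \ q_{s_1}-q_{s_2}=0$ | $2(a_2-a_1),\ \ 2(y_2-y_1)$ |

The two gradients are independent. In case 3 this is the hypothesis, and in cases 1 and 2 it holds because three points of a circle are never collinear. Thus $x_0$ is a solution with non-singular Jacobian, and hence an isolated solution, also over $\mathbb C$. By Bézout's theorem, two equations of degree at most two in two unknowns have at most four isolated complex solutions.

We take as candidates the real solutions with non-singular Jacobian of all systems of these three forms. There are $\mathcal O(N^3+n^3+n^2N^2)$ of them.

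### 4.2. Case 4: an active point between two contact points

By (P1), the sites $s_1=s(y_1)$ and $s_2=s(y_2)$ are not both vertices, so let $s_2$ be a line. Each $s_i$ that is a line is tangent to the circle with center $x_0$ and radius $r_-$, and $a$ lies strictly inside this circle.

The line $L$ through $y_1,a,y_2$ is determined by $a,s_1,s_2$. This is clear if $s_1$ is a vertex. Otherwise, let $u_i$ be the unit normal of $s_i$ pointing to the side containing $a$. Then $y_i=x_0-r_-u_i$, so $L$ is the line through $a$ with direction $u_1-u_2\neq0$.

Since $a\notin s_i$, the intersection $L\cap s_i$ is the single point $y_i$. Now $x_0$ is the intersection of the mediatrix of $y_1,y_2$ with the normal to $s_2$ at $y_2$. These two lines are not parallel, because $L$ and $s_2$ are not. Each triple $(a,s_1,s_2)$ thus gives at most one candidate, for a total of $\mathcal O(nN^2)$.

### 4.3. Case 5: a contact point between two active points

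This case is absent from [4]. If $r_-=0$, then $x_0=y$ is the midpoint of $a_1$ and $a_2$. If $r_->0$, then (P3) shows that $s(y)$ is a line, and that it differs from the line through $a_1,a_2$. These two lines therefore cross at $y$, and $x_0$ is the unique intersection of the mediatrix of $a_1,a_2$ with the normal to $s(y)$ at $y$. This gives $\mathcal O(n^2N)$ candidates.

### 4.4. Complexity

Adding the three counts proves the following result, whose bound is the one stated in [4, Section 4.6.1].

**Theorem 5.** *Under* (P1) *and* (P3), *every optimal solution of* (1) *is among the $\mathcal O((n+km)^3+n^2k^2m^2)$ candidates constructed above.*

Count exact arithmetic, comparisons and the solution of polynomial equations of bounded degree at unit cost. Each candidate is then constructed in constant time, and $f$ is evaluated there in time $\mathcal O(n+km)$. If (1) has an optimal solution, a best candidate is optimal. Testing the two finite hulls of Theorem 1 for intersection at that candidate decides whether this is so. Under (P1) and (P3) we thus have a polynomial algorithm that finds an optimal solution or reports that none exists.

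## 5. An illustrative counterexample

### 5.1. A small dataset

Let $G_+$ consist of $a_1=(-5,0)$, $a_2=(5,0)$ and $a_3=(0,3)$. Let $S_1$ be the triangle with vertices $(0,-1)$, $(2,1)$, $(3,-1)$, and let $S_2,S_3$ be its translates by $(0,\pm20)$. Take $x_0=(0,1)$.

The squared distances from $x_0$ to $a_1,a_2,a_3$ are $26,26,4$, so $A_+=\{a_1,a_2\}$. The triangle $S_1$ lies in the halfplane $\{(u,v):u-v\ge1\}$. The projection of $x_0$ on this halfplane is $y=(1,0)$, the midpoint of the edge $e$ from $(0,-1)$ to $(2,1)$. Hence $r_-^2=2$, $A_-=\{S_1\}$ and $f(x_0)=-24$.

Since $y\in\,]a_1,a_2[$, Theorem 1 shows that $x_0$ is optimal, in situation 3 of Theorem 2. Optimality can also be checked directly:

$$f(u,v)\le\big((u-1)^2+v^2\big)-\big((|u|+5)^2+v^2\big)=-24-2u-10|u|\le-24.$$

The optimal solution is unique. To see this, let $x_0+h$ be optimal and apply (4) to $a_1$ and to $a_2$. The vectors $a_1-y$ and $a_2-y$ have opposite directions, so $h$ must be orthogonal to $a_2-a_1$, and equality must hold in (4). Equality implies that $y$ is a point of $K$ nearest to $x_0+h$, so $h$ is also orthogonal to $e$. Therefore $h=0$.

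### 5.2. Datasets in general position

Move the three points and the nine vertices by sufficiently small, otherwise arbitrary, amounts. The segment $]a_1,a_2[$ still crosses the relative interior of $e$ transversally, at a point $y'$ near $y$. The normal to $e$ at $y'$ still crosses the mediatrix of $a_1,a_2$, at a point $x_0'$ near $x_0$.

By continuity, $x_0'$ lies on the side of $e$ opposite to $S_1$, and $a_3,S_2,S_3$ remain inactive. So the active elements at $x_0'$ are $a_1,a_2,S_1$, with contact point $y'$. By Theorem 1 and the uniqueness argument above, $x_0'$ is the only optimal solution.

Situation 3 therefore occurs on a non-empty open set of data satisfying all the standing assumptions of [4]. Conditions (P1)–(P4) fail only on the zero sets of finitely many non-zero polynomials in the coordinates, so almost all of these data are in general position. For them [4, Theorem 7] fails. The candidate list of [4, Section 4] also misses their optimal solution, since each of its five configurations requires at least two active polygons or three active points.

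The gap is in the last paragraph of the proof of [4, Theorem 7]. An improving move is claimed there unless $a_1,y,x_0,a_2$ are collinear. In fact, collinearity of $a_1,y,a_2$ is enough to prevent it.

## 6. Conclusion and extensions

Identity (2), one separating line and a count of at most three points give the main theorem of [4] wherever its conclusion is true, together with the one configuration in which it is not. For data in general position, adding the corresponding candidates repairs the finite dominating set within the original bound on its size.

The proof of Theorem 1 uses only compactness, so it holds for any two non-empty compact sets $G_+,K\subset\mathbb R^d$. Its first half involves only small $\epsilon$, so every local maximum of $f$ is global. Indeed, by (2), $f$ is a minimum of affine functions and hence concave. This suggests that convex programming methods could replace the enumeration altogether.
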